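# Information in Incomplete Rankings Decreases with Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete ranking is the restriction of a full ranking of $\{1,\dots,n\}$ to a random subset of items. Multiresolution analysis (MRA) sorts the features of a ranking model by scale, that is, by the number of items they involve. This paper asks whether the finer scales are always the ones that suffer more from this restriction. We show that they are, whatever the distribution of the subset: at the uniform ranking model, both the largest and the smallest eigenvalue of the Fisher information at scale $k$ are non-increasing in $k$. It follows that the maximal correlation between a uniform ranking and its observed part is always attained by a combination of pairwise comparisons. Equivalently, an Aldous-type spectral gap identity holds for every shuffle that removes a random set of cards, drawn with arbitrary weights, and reinserts them uniformly. In particular, we obtain the exact spectral gap of the random-to-random shuffle with arbitrary card weights.

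## 1. Introduction

Preferences over a large catalog are mostly collected a few items at a time. In the model of Sibony et al. (2015), a user holds a full ranking $\Sigma$, a subset $\mathbf A$ of items is drawn independently from a distribution $\nu$, and only the order that $\Sigma$ induces on $\mathbf A$ is recorded. Using the MRA of Clémençon et al. (2014), they split the law of $\Sigma$ into components of scales $2,\dots,n$ and determine which are identifiable. A natural next question is how well each scale is seen. Can a design $\nu$ reveal some interaction between three items more sharply than every combination of pairwise preferences? Can it hide some pairwise feature more thoroughly than every feature of scale three?

For the Plackett–Luce model, the effect of the design is described by a graph Laplacian (Hajek et al., 2014). Without a parametric assumption, the relevant object is a matrix $T$ of size $n!$, which is also the transition matrix of a card shuffle. It has been studied in depth when $\nu$ is uniform on the subsets of a given size. Reiner et al. (2014) proved that these matrices commute, and decomposed them along a filtration that Sibony et al. (2016) relate to the MRA. Dieker & Saliola (2018) diagonalized the case of size $n-1$, the random-to-random shuffle, and Lafrenière (2018) found the eigenvalues for the other sizes. All this work relies on invariance under relabeling of the items, which a general design does not have.

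For shuffles with arbitrary weights, the model result is Aldous' conjecture, proved by Caputo et al. (2010): the interchange process on a weighted graph has the spectral gap of a single card. Its extension to weighted hypergraphs, where the cards of a block are permuted among their own places, is a conjecture of Caputo (see Bristiel & Caputo, 2024; Alon et al., 2025, for partial results). Caputo et al. (2026) proved that two particles determine the gap of stochastic exchange models on any weighted hypergraph. The shuffle $T$ is a different chain from all of these. To our knowledge, no such identity was known for it, even for weighted moves of a single card.

The purpose of this paper is to answer both questions above in the negative, for every $n$ and every $\nu$. The results are stated in section 2. Section 3 transfers each scale to a space of words with an explicit inner product. The largest eigenvalues are compared in section 4 by deleting a letter from these words, and the smallest ones in section 5 by appending a letter. Section 6 gives applications to estimation, shuffling and the choice of a design.

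**Notations.** Throughout, $n\ge3$, $[\![n]\!]=\{1,\dots,n\}$, and inclusions are not necessarily strict. For a finite set $E$, $L(E)$ is the space of real functions on $E$. Its canonical inner product, norm and transposition are written $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\top$, and $\delta_x$ is the Dirac function at $x$. For a positive definite matrix $G$, we set $\|x\|_G^2=\langle x,Gx\rangle$. The irreducible representation of the symmetric group $\mathfrak S_k$ indexed by a partition $\lambda$ of $k$ is denoted by $S^\lambda$.

## 2. Problem Statement

A ranking is an injective word $\pi=\pi_1\dots\pi_k$ on $[\![n]\!]$, with content $c(\pi)=\{\pi_1,\dots,\pi_k\}$. Let $\Gamma(A)$ be the set of such words with content $A$, and $\Gamma^k$ the set of those with length $k$, for $0\le k\le n$. We identify $\Gamma^n$ with $\mathfrak S_n$. We write $\pi\subset\sigma$ when $\pi$ is a subword of $\sigma$, not necessarily contiguous, and $\sigma_{|A}$ for the subword of $\sigma$ with content $A$. The marginals of $f\in L(\mathfrak S_n)$ are given by
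$$Mf(\pi)=\sum_{\sigma\in\mathfrak S_n,\ \pi\subset\sigma}f(\sigma).$$
The restrictions of $Mf$ to $\Gamma(A)$ and to $\Gamma^k$ are denoted by $M_Af$ and $M^kf$.

**The information operator.** Let $\nu$ be a probability distribution on the subsets of $[\![n]\!]$ with at least two elements, and let $\mathcal A$ be its support. Set
$$E_Af(\sigma)=\frac{|A|!}{n!}M_Af(\sigma_{|A}),\qquad T=\sum_A\nu(A)E_A .$$
Thus $E_A$ is the conditional expectation given $\sigma_{|A}$ under the uniform law, and it is an orthogonal projection. The operator $T$ has three interpretations.

1. Let $f$ have zero sum and let $\Sigma\sim(1+tf)/n!$. At $t=0$, the observation $(\mathbf A,\Sigma_{|\mathbf A})$ has score $E_{\mathbf A}f(\Sigma)$. It therefore retains the fraction $\langle f,Tf\rangle/\|f\|^2$ of the Fisher information of $\Sigma$.
2. If $\Sigma\sim p$, the estimator that spreads each observation uniformly over its linear extensions has expectation $Tp$. This is the biased estimator discussed in Remark 3 of Sibony et al. (2015).
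3. $T$ is the transition matrix of the following shuffle. Draw a set of cards $A$ from $\nu$, remove all the other cards from the deck, and reinsert them one by one at uniform places.

**Scales.** Let $V^k$ be the span of the functions of $\sigma_{|B}$ with $|B|\le k$. Then $V^1$ consists of the constants and $(V^k)^\perp=\ker M^k$. For $2\le k\le n$, the space of scale $k$ is $U^k=V^k\cap(V^{k-1})^\perp$. It is the orthogonal counterpart of the MRA detail space of scale $k$, in that both are complements of $\ker M^k$ in $\ker M^{k-1}$.

**Theorem 1.** *For every $\nu$, each space $U^k$ is invariant under $T$. The largest eigenvalue $\theta_k^+$ and the smallest eigenvalue $\theta_k^-$ of $T$ on $U^k$ satisfy*
$$\theta_2^+\ge\theta_3^+\ge\dots\ge\theta_n^+\qquad\text{and}\qquad\theta_2^-\ge\theta_3^-\ge\dots\ge\theta_n^- .$$

Scale 2 is explicit. For $i\neq j$, let $s_{ij}(\sigma)$ be $1$ if $i$ precedes $j$ and $-1$ otherwise, and let $s_{ii}=0$. The $s_{ij}$ with $i<j$ form a basis of $U^2$. Counting the places where $j$ can be inserted gives
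$$E_As_{ij}=\begin{cases}s_{ij}&\text{if } i,j\in A,\\ \frac1{|A|+1}\sum_{l\in A}s_{il}&\text{if } i\in A,\ j\notin A,\\ 0&\text{if } i,j\notin A.\end{cases}\tag{1}$$
Let $\bar\nu(B)=\sum_{A\supset B}\nu(A)$ be the probability that $B$ is covered by the observed subset. Let $r_k^-$ and $r_k^+$ be the minimum and the maximum of $\bar\nu(B)$ over $|B|=k$.

**Theorem 2.** *For every $\nu$, the spectral gap of the shuffle $T$ is $1-\theta_2^+$. Moreover $\theta_3^+=\theta_2^+$ if and only if $\theta_2^+=r_3^+$, and this requires a triple of items that every $A\in\mathcal A$ either contains or avoids. In all other cases, every zero-sum eigenfunction of $T$ with eigenvalue $\theta_2^+$ is a linear combination of the $s_{ij}$.*

**Remark 1.** The numbers $r_k^\pm$ are obviously non-increasing in $k$, but they can be far from the eigenvalues. By (1), an observation carries information about sets that it does not cover, and the $E_A$ do not commute. For instance, when $\nu$ is uniform on pairs, Corollary 3 below gives $\theta_2^+=\frac{n+1}{3}\,r_2^+$.

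## 3. MRA of the Information Operator

For $|B|\ge2$, let $H_B\subset L(\Gamma(B))$ be the space of functions whose marginals on all proper subsets of $B$ vanish. Besides standard facts on the representations of $\mathfrak S_k$, we use two published results.

**(F1)** (Clémençon et al., 2014; Sibony et al., 2015, section 3.) Each $H_B$ is nonzero. Every element of $H_B$ equals $M_Bf$ for some zero-sum $f\in L(\mathfrak S_n)$ such that $M_Af=0$ whenever $B\not\subset A$.

**(F2)** (Reiner & Webb, 2004; Reiner et al., 2014; see also Dieker & Saliola, 2018.) The space $H_{[\![k]\!]}$, which is the kernel of the random-to-random shuffle of $k$ cards, is a representation of $\mathfrak S_k$ under relabeling. The multiplicity of $S^\lambda$ in it is the number of desarrangement tableaux of shape $\lambda$. These are the standard tableaux whose $(1,2)$-entry is odd, together with the single columns of even size.

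Call $\lambda$ *admissible* if this multiplicity is positive. This means that the diagram of $\lambda$ contains $(2,1)$, or that $\lambda=(1^k)$ with $k$ even.

**Substitution operators.** Write $L^k=L(\Gamma^k)$. For $F\in L^k$ and $\pi\in\Gamma^k$, set
$$K_AF(\pi)=\frac{|A|!}{|A\cup c(\pi)|!}\sum_{\pi'}F(\pi').$$
The sum is over the injective words $\pi'$ obtained from $\pi$ by replacing each letter outside $A$ by a letter of $A$. Let $K=\sum_A\nu(A)K_A$.

Denote by $\pi[j\to l]$ the word $\pi$ with $j$ replaced by $l$. By induction on $|c(\pi)\setminus A|$, $K_AF$ is the unique function $F'$ that agrees with $F$ on the words with content in $A$ and satisfies
$$|A\cup c(\pi)|\,F'(\pi)=\sum_{l\in A\setminus c(\pi)}F'(\pi[j\to l])\qquad\text{for all } j\in c(\pi)\setminus A.\tag{2}$$

The group $\mathfrak S_k$ acts on $L^k$ by permuting positions: $\tau F(\pi)=F(\pi\tau)$, where $\pi\tau=\pi_{\tau(1)}\dots\pi_{\tau(k)}$. We call linear combinations of these maps *position operators*. They commute with $K_A$ and $K_A^\top$. A vector has *type* $\lambda$ if it lies in the $S^\lambda$-isotypic component for this action. Let $R^k$ be the sum of the components of admissible type.

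**Proposition 1.** *For $2\le k\le n$, the space $U^k$ is invariant under every $E_A$. The operators $T$ on $U^k$, $K$ on $R^k$ and $K^\top$ on $R^k$ have the same set of eigenvalues. Moreover $H_B\subset R^k$ whenever $|B|=k$.*

*Proof.* Let $f\in\ker M^{k-1}$ and $F'=ME_Af$. On the words with content in $A$, $F'$ equals $Mf$. Let $\pi$ be a word of any length, $j\in c(\pi)\setminus A$ and $C=A\cup c(\pi)$. The marginal of $E_Af$ on $C$ is obtained from its marginal on $C\setminus\{j\}$ by inserting $j$ uniformly at one of $|C|$ places. For $\sigma\in\Gamma(C\setminus\{j\})$, the number of insertions that produce a word containing $\pi$ is
$$\mathbb 1\{\pi\setminus j\subset\sigma\}+\sum_{l\in A\setminus c(\pi)}\mathbb 1\{\pi[j\to l]\subset\sigma\},$$
where $\pi\setminus j$ is $\pi$ with $j$ erased. Hence
$$|C|\,F'(\pi)=F'(\pi\setminus j)+\sum_{l\in A\setminus c(\pi)}F'(\pi[j\to l]).$$
Since $Mf$ vanishes on the words of length less than $k$, so does $F'$, by induction on $|c(\pi)\setminus A|$. On the words of length $k$, the last display therefore reduces to (2). Thus $E_A$ preserves $\ker M^{k-1}$, and $M^kE_A=K_AM^k$ on this space. Being symmetric, $E_A$ also preserves all the $V^k$, and hence the $U^k$.

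By (F1), $M^k$ maps $\ker M^{k-1}=U^k\oplus\ker M^k$ onto $H^k:=\bigoplus_{|B|=k}H_B$. So $T$ on $U^k$ is conjugate to $K$ on $H^k$. Now $H^k$ is the kernel of the position operator
$$\partial F(\pi)=\sum_{r=1}^kF(\pi_1\dots\pi_{r-1}\,\pi_k\,\pi_r\dots\pi_{k-1}).$$
Decompose $L^k=\bigoplus_\lambda N_\lambda\otimes S^\lambda$, with position operators acting on the second factors. Schur's lemma gives $K=\bigoplus_\lambda K_\lambda\otimes I$, while
$$H^k=\bigoplus_\lambda N_\lambda\otimes\ker(\partial|_{S^\lambda}).$$
When the alphabet is $[\![k]\!]$, the factor $N_\lambda$ is $S^\lambda$ under relabeling. By (F2), $\ker(\partial|_{S^\lambda})$ is therefore nonzero exactly for admissible $\lambda$. Consequently $H^k\subset R^k$, and on both spaces the eigenvalues of $K$ are those of the $K_\lambda$ with $\lambda$ admissible. Finally, the isotypic components are orthogonal and $K$-invariant, so $K$ and $K^\top$ have the same eigenvalues on each of them. □

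**Remark 2.** The matrix $K$ has nonnegative entries, but its Perron eigenvalue is attained on the type $(k)$, which is not admissible. For the random-to-random shuffle that eigenvalue is $1-k^2/n^2$, whereas $\theta_2^+=1-(n+2)/n^2$. A comparison between scales must therefore keep track of types.

**An inner product on words.** Two words $\pi,\pi'\in\Gamma^k$ are *compatible*, written $\pi\sim\pi'$, if each common letter occupies the same position in both. Define
$$G_k(\pi,\pi')=\frac{\mathbb 1\{\pi\sim\pi'\}}{|c(\pi)\cup c(\pi')|!}.$$
This matrix commutes with position operators. For $S\subset[\![n]\!]$ and $k\geq1$, define the deletion operator $D_S:L^k\to L^{k-1}$ by
$$D_S\delta_{\pi i}=\mathbb 1\{c(\pi)\subset S,\ i\notin S\}\,\delta_\pi ,$$
where $\pi i$ is the word $\pi\in\Gamma^{k-1}$ followed by a letter $i\notin c(\pi)$. Note that $D_{[\![n]\!]}=0$. For $S\ne[\![n]\!]$, let
$$\kappa(S)=\int_0^1t^{|S|}(1-t)^{n-|S|-1}\,dt>0,$$
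which is the weight of $S$ in the Shapley value.

**Proposition 2.** *For $1\le k\le n$, the matrix $G_k$ is positive definite and*
$$G_k=\sum_{S\ne[\![n]\!]}\kappa(S)\,D_S^\top G_{k-1}D_S .\tag{3}$$
*For the inner product defined by $G_k$, the operator $K_A^\top$ is the orthogonal projection onto the space $L^k_A$ of functions supported on the words with content in $A$.*

*Proof.* The entry $(\pi i,\pi'i')$ of the right side of (3) is $G_{k-1}(\pi,\pi')$ times the total weight of the sets $S$ that contain $C=c(\pi)\cup c(\pi')$ and avoid $I=\{i,i'\}$. This weight is zero if $I$ meets $C$. Otherwise it equals
$$\int_0^1t^{|C|}(1-t)^{|I|-1}\,dt=\frac{|C|!}{(|C|+|I|)!},$$
since $|I|\in\{1,2\}$. Moreover $\pi i\sim\pi'i'$ if and only if $\pi\sim\pi'$ and $I\cap C=\emptyset$. This proves (3).

The indicator in the definition of $D_S$ equals $\mathbb 1\{c(\pi)\subset S\}-\mathbb 1\{c(\pi i)\subset S\}$. For $|B|=k$, inclusion-exclusion then shows that the operator $D^B:=-\sum_{S\subset B}(-1)^{|B\setminus S|}D_S$ satisfies
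$$D^B\delta_{\pi i}=\mathbb 1\{c(\pi i)=B\}\,\delta_\pi .\tag{4}$$
A word of content $B$ is determined by its first $k-1$ letters, so $D^Bx=0$ only if $x$ vanishes on $\Gamma(B)$. The common kernel of the $D_S$ is therefore zero. Positive definiteness follows from (3) by induction, starting from $G_0=1$.

Next, let $c(\pi')\subset A$. We check that $G_k(\cdot,\pi')$ satisfies (2) at a word $\pi$ with $j=\pi_r\notin A$. If $\pi\not\sim\pi'$, the offending letter is not $j$, so all the terms vanish. If $\pi\sim\pi'$, put $h=|c(\pi)\cup c(\pi')|$. The letters $l\in A\setminus c(\pi)$ are of three kinds.

- There are $|A\cup c(\pi)|-h$ of them outside $c(\pi')$, and each contributes $1/h!$.
- The letter $\pi'_r$, which is not in $c(\pi)$ by compatibility, contributes $1/(h-1)!$.
- Every other letter produces a word incompatible with $\pi'$.

The total is $|A\cup c(\pi)|/h!$, as required. Thus $K_AG_ky=G_ky$ for all $y\in L_A^k$, which gives $\langle x-K_A^\top x,G_ky\rangle=0$ for all $x\in L^k$. Since $K_A^\top x\in L_A^k$, the last assertion follows. □

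In particular $K_AG_k=G_kK_A^\top$. Call a matrix $\Phi$ *adapted* if $\Phi=YG_k^{-1}$ for a symmetric positive definite position operator $Y$. Such a $\Phi$ is symmetric positive definite and satisfies $\Phi K_A=K_A^\top\Phi$. So $K_A$ is an orthogonal projection for $\Phi$. Its kernel is the space $Z_A^k$ of functions that vanish on the words with content in $A$. By Proposition 1, for every nonzero $x\in R^k$ and every adapted $\Phi$,
$$\frac{\sum_A\nu(A)\|K_A^\top x\|_{G_k}^2}{\|x\|_{G_k}^2}\in[\theta_k^-,\theta_k^+]\qquad\text{and}\qquad\frac{\sum_A\nu(A)\|K_Ax\|_\Phi^2}{\|x\|_\Phi^2}\in[\theta_k^-,\theta_k^+].\tag{5}$$
Apply this to a nonzero $x\in H_B$ with $|B|=k$. We have $K_A^\top x=x$ if $B\subset A$, and $K_Ax=0$ if $B\not\subset A$. Hence
$$\theta_k^+\ge r_k^+\qquad\text{and}\qquad\theta_k^-\le r_k^- .\tag{6}$$

**The alternating type.** The type $(1^k)$ is admissible only at every other scale, so it needs a separate argument. Add an auxiliary item $0$ and put $A_0=A\cup\{0\}$. Let $X$ be the space of zero-sum vectors in $\mathbb R^{\{0,\dots,n\}}$, and $X_A$ the subspace of those supported on $A_0$. Let $Q_A$ be the orthogonal projection of $\bigwedge^kX$ onto $\bigwedge^kX_A$.

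**Proposition 3.** *Let $2\le k\le n$. On the vectors of type $(1^k)$, the operators $K_A$ are simultaneously conjugate to the $Q_A$. The eigenvalues of $K$ on this type are at most $r_{k-1}^+$, and they are at least $r_{k+1}^-$ if $k<n$.*

*Proof.* Identify $L^1$ with $X$ by setting $F(0)=0$ and then subtracting the mean. On $L^1$, the operator $K_A$ keeps the values of $F$ on $A_0$ and replaces the others by the average of $F$ over $A_0$. Under the identification, this is the orthogonal projection onto $X_A$.

The type $(1^k)$ is a copy of $\bigwedge^kL^1$, spanned by the functions $F(\pi)=\det(F_s(\pi_r))_{r,s}$ with $F_s\in L^1$. We claim that $K_AF(\pi)=\det(K_AF_s(\pi_r))_{r,s}$. This is clear if $c(\pi)\subset A$, and it follows from linearity in one row if exactly one letter of $\pi$ is outside $A$. If at least two letters are outside $A$, the left side vanishes by antisymmetry and the right side has two equal rows. This proves the first assertion.

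Let $\omega\in\bigwedge^kX$ have coordinates $\omega_I$ in the standard basis of $\bigwedge^k\mathbb R^{\{0,\dots,n\}}$. Since $\bigwedge^kX_A\subset\bigwedge^k\mathbb R^{A_0}$,
$$\sum_A\nu(A)\|Q_A\omega\|^2\le\sum_A\nu(A)\sum_{I\subset A_0}\omega_I^2=\sum_I\bar\nu(I\setminus\{0\})\,\omega_I^2\le r_{k-1}^+\|\omega\|^2.\tag{7}$$

For the lower bound, let $\eta=\mathbf 1\wedge\omega$, where $\mathbf 1$ is the all-ones vector. Then $\|\eta\|^2=(n+1)\|\omega\|^2$. The coordinate projection of $\eta$ onto $\bigwedge^{k+1}\mathbb R^{A_0}$ is $\mathbb 1_{A_0}\wedge Q_A\omega$, whose squared norm is $(|A|+1)\|Q_A\omega\|^2$. Therefore
$$\sum_A\nu(A)\|Q_A\omega\|^2\ge\frac1{n+1}\sum_{|I|=k+1}\bar\nu(I\setminus\{0\})\,\eta_I^2\ge r_{k+1}^-\|\omega\|^2.\qquad\square$$

## 4. Monotonicity of the Largest Eigenvalues

Identity (3) splits a vector of $L^k$ isometrically into vectors of $L^{k-1}$ without introducing new letters. This is what the comparison requires.

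*Proof of the first chain of Theorem 1.* Let $3\le k\le n$. The eigenspace of $K^\top$ in $R^k$ for the eigenvalue $\theta_k^+$ is stable under position operators. It therefore contains a copy of $S^\lambda$ for some admissible $\lambda$. If $\lambda=(1^k)$, then Proposition 3 and (6) give $\theta_k^+\le r_{k-1}^+\le\theta_{k-1}^+$.

Otherwise $\lambda$ contains $(2,1)$, and we can remove a cell from $\lambda$ to get an admissible $\lambda'$. We take $\lambda'=(1,1)$ if $k=3$, and a diagram that still contains $(2,1)$ if $k\ge4$. By the branching rule, there is an eigenvector $x\neq0$ of type $\lambda'$ for the permutations of the first $k-1$ positions. The $D_S$ commute with these permutations, so $D_Sx\in R^{k-1}$ for every $S$.

Now $D_SK_A^\top x$ belongs to $L_A^{k-1}$, and $K_A^\top D_Sx$ is the point of $L_A^{k-1}$ closest to $D_Sx$. Using (3) and (5), we get
$$\begin{aligned}(1-\theta_k^+)\|x\|_{G_k}^2&=\sum_A\nu(A)\|x-K_A^\top x\|_{G_k}^2\\&=\sum_{A,S}\nu(A)\kappa(S)\|D_Sx-D_SK_A^\top x\|_{G_{k-1}}^2\\&\ge\sum_{A,S}\nu(A)\kappa(S)\|D_Sx-K_A^\top D_Sx\|_{G_{k-1}}^2\\&\ge(1-\theta_{k-1}^+)\sum_S\kappa(S)\|D_Sx\|_{G_{k-1}}^2\\&=(1-\theta_{k-1}^+)\|x\|_{G_k}^2 .\end{aligned}\tag{8}$$
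Hence $\theta_k^+\le\theta_{k-1}^+$. □

*Proof of Theorem 2.* The zero-sum functions form the space $\bigoplus_{k\ge2}U^k$, so the gap is $1-\max_k\theta_k^+=1-\theta_2^+$. If $\theta_3^+<\theta_2^+$, the corresponding eigenfunctions all lie in $U^2$. If $\theta_2^+=r_3^+$, then $\theta_3^+=\theta_2^+$ by (6).

Conversely, suppose that $\theta_3^+=\theta_2^+$. Equality then holds throughout (8) for $k=3$. By uniqueness of the closest point, $K_A^\top D_Sx=D_SK_A^\top x$ for all $S$ and all $A\in\mathcal A$. Choose a triple $B$ such that $x$ does not vanish identically on $\Gamma(B)$, and put $y=D^Bx\neq0$. By linearity, $K_A^\top y=D^BK_A^\top x$ for all $A\in\mathcal A$, and so $K^\top y=\theta_2^+y$.

If $B\not\subset A$, then $D^BK_A^\top x=0$ by (4). If $B\subset A$, then $y\in L_A^2$ and $K_A^\top y=y$. Thus $\theta_2^+=\bar\nu(B)$. Since $\bar\nu(B)\le r_3^+\le\theta_3^+$, we obtain $\theta_2^+=r_3^+$.

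Finally, for distinct $i,j\in B$ we have
$$\sum_A\nu(A)\|E_As_{ij}\|^2\le\theta_2^+\|s_{ij}\|^2=\bar\nu(B)\|s_{ij}\|^2.$$
The sets $A\supset B$ already account for the right side. Hence $E_As_{ij}=0$ for every other $A\in\mathcal A$. By (1) and $|A|\ge2$, such an $A$ contains neither $i$ nor $j$, and so it avoids $B$. □

## 5. Monotonicity of the Smallest Eigenvalues

Here we must turn a poorly observed feature into one of the next scale. Fix $2\le k<n$ and define the injective map $J:L^k\to L^{k+1}$ by $JF(\pi i)=F(\pi)$. It sends $Z_A^k$ into $Z_A^{k+1}$. The difficulty is to make it an isometry, and for this we use the freedom in the choice of adapted matrices.

**Proposition 4.** *There are adapted matrices $\Psi$ on $L^k$ and $\Phi$ on $L^{k+1}$ such that $J^\top\Phi J=\Psi$.*

The construction uses the cycle-counting Gram matrices of the Weingarten calculus (Collins & Śniady, 2006). For an integer $u\ge1$, define the following operators on $L^k$, and likewise on $L^{k+1}$:
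$$\Omega^uF(\pi)=\sum_{g\in\mathfrak S_n}u^{\operatorname{cyc}(g)}F\big(g(\pi_1)\dots g(\pi_k)\big),\qquad\Delta_k^u=\sum_{\tau\in\mathfrak S_k}u^{\operatorname{cyc}(\tau)}\tau,$$
$$G_k^u(\pi,\pi')=\mathbb 1\{\pi\sim\pi'\}\,\frac{(u+n-k-1)!}{(u+d-1)!},\qquad\text{where } d=|c(\pi')\setminus c(\pi)|.$$
Here $\operatorname{cyc}$ counts cycles, including fixed points, and the superscript $u$ on an operator is an index. Observe that $G_k^{k+1}=n!\,G_k$.

The $\Omega^u$ commute with each other, with position operators and with $J$. The operator $\Delta_k^u$ is central among the position operators of $L^k$. It is positive definite for $u\ge k$. Indeed, on each orbit of $\mathfrak S_k$ its matrix is $(u^{\operatorname{cyc}(\tau^{-1}\tau')})_{\tau,\tau'}$. This is the Gram matrix, for the trace inner product, of the maps that permute the factors of $(\mathbb R^u)^{\otimes k}$, and these maps are linearly independent when $u\ge k$.

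**Lemma 1.** *One has $\Omega^u=\Delta_k^uG_k^u$ on $L^k$, and likewise $\Omega^u=\Delta_{k+1}^uG_{k+1}^u$ on $L^{k+1}$. Moreover*
$$J^\top G_{k+1}^uJ=G_k^{u+1}-G_k^u .$$

*Proof.* Consider a partial injection of a finite set into itself that has $z$ cycles and is undefined at $m$ points. The points outside its cycles form $m$ paths, and its extensions to a permutation correspond to the permutations of these paths. The sum of $u^{\operatorname{cyc}}$ over the extensions is therefore
$$u^z\,u(u+1)\cdots(u+m-1)=u^z\,\frac{(u+m-1)!}{(u-1)!}.$$

Let $z$ be the number of cycles of the partial injection $\pi_r\mapsto\pi'_r$ of $[\![n]\!]$. Then $\Omega^u(\pi,\pi')=u^z(u+n-k-1)!/(u-1)!$. Next, $\pi\tau\sim\pi'$ means that $\pi_{\tau(r)}=\pi'_r$ whenever $\pi'_r\in c(\pi)$. So $\tau$ must extend a partial injection of $[\![k]\!]$ that is undefined at $d$ points and also has $z$ cycles. Hence
$$(\Delta_k^uG_k^u)(\pi,\pi')=u^z\,\frac{(u+d-1)!}{(u-1)!}\cdot\frac{(u+n-k-1)!}{(u+d-1)!}=\Omega^u(\pi,\pi').$$
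This argument applies to words of any length.

For the last identity, the entry $(\pi,\pi')$ of the left side is $\sum_{i,i'}G_{k+1}^u(\pi i,\pi'i')$. Both sides vanish unless $\pi\sim\pi'$. In that case $i$ and $i'$ range over the $N=n-k-d$ letters outside $c(\pi)\cup c(\pi')$. Separating $i=i'$ from $i\ne i'$ gives
$$(u+n-k-2)!\left[\frac N{(u+d-1)!}+\frac{N(N-1)}{(u+d)!}\right]=N\,\frac{(u+n-k-1)!}{(u+d)!}.$$
This equals $\frac{(u+n-k)!}{(u+d)!}-\frac{(u+n-k-1)!}{(u+d-1)!}$, which is the entry of the right side. □

*Proof of Proposition 4.* Take $u=k+1$ and $v=k+2$. By Lemma 1,
$$\Omega^u=n!\,\Delta_k^uG_k\ \text{ on }L^k\qquad\text{and}\qquad\Omega^v=n!\,\Delta_{k+1}^vG_{k+1}\ \text{ on }L^{k+1}.\tag{9}$$
Both are invertible. So is $\Omega^v$ on $L^k$, because $J\Omega^v=\Omega^vJ$ is injective. The last identity of Lemma 1 now reads
$$J^\top(\Delta_{k+1}^u)^{-1}J\,\Omega^u=(\Delta_k^v)^{-1}\Omega^v-(\Delta_k^u)^{-1}\Omega^u .\tag{10}$$

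Let $\Delta_k^u$ also act on $L^{k+1}$, through the first $k$ positions. It commutes with $J$, and $J^\top J=(n-k)I$. Consider the position operator
$$Y=(\Delta_{k+1}^u)^{-1}+\frac1{n-k}(\Delta_k^u)^{-1}$$
on $L^{k+1}$. It is symmetric and positive definite, since $u=k+1$. By (10), $J^\top YJ\,\Omega^u=(\Delta_k^v)^{-1}\Omega^v$. Multiplying on the right by $(\Omega^u\Omega^v)^{-1}$ yields
$$J^\top\,Y(\Omega^v)^{-1}\,J=(\Delta_k^v)^{-1}(\Omega^u)^{-1}.$$
In view of (9), we may take
$$\Phi=Y(\Delta_{k+1}^v)^{-1}G_{k+1}^{-1}\qquad\text{and}\qquad\Psi=(\Delta_k^v\Delta_k^u)^{-1}G_k^{-1}.$$
Both are adapted, because a product of commuting symmetric positive definite operators is symmetric positive definite. □

*Proof of the second chain of Theorem 1.* Let $F\neq0$ be an eigenvector of $K$ with eigenvalue $\theta_k^-$ and admissible type $\lambda$. If $\lambda=(1^k)$, then (6) and Proposition 3 give $\theta_{k+1}^-\le r_{k+1}^-\le\theta_k^-$.

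Otherwise $\lambda$ contains $(2,1)$. The vector $JF$ has type $\lambda$ for the first $k$ positions. By the branching rule, its isotypic components in $L^{k+1}$ have types that contain $\lambda$, so $JF\in R^{k+1}$. Since $J$ is an isometry from $\Psi$ to $\Phi$ that maps $Z_A^k$ into $Z_A^{k+1}$,
$$\|K_AJF\|_\Phi=\operatorname{dist}_\Phi(JF,Z_A^{k+1})\le\operatorname{dist}_\Psi(F,Z_A^k)=\|K_AF\|_\Psi .$$
We square, average over $A$ and apply (5):
$$\theta_{k+1}^-\|JF\|_\Phi^2\le\sum_A\nu(A)\|K_AF\|_\Psi^2=\theta_k^-\|F\|_\Psi^2=\theta_k^-\|JF\|_\Phi^2.\qquad\square$$

## 6. Statistical and Computational Consequences

**Information bounds.** The first consequence holds for arbitrary ranking models.

**Corollary 1.** *Let $p$ and $q$ be probability distributions on $\mathfrak S_n$, let $2\le k\le n$, and set*
$$\mathcal I(p,q)=\sum_A\nu(A)\,|A|!\,\|M_Ap-M_Aq\|^2.$$

1. *If $p$ and $q$ have the same marginals on fewer than $k$ items, then $\mathcal I(p,q)\le\theta_k^+\,n!\,\|p-q\|^2$.*
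2. *If $p-q\in V^k$, then $\mathcal I(p,q)\ge\theta_k^-\,n!\,\|p-q\|^2$.*

*Both constants are optimal.*

*Proof.* With $f=p-q$, one has $\mathcal I(p,q)=n!\,\langle f,Tf\rangle$. The function $f$ lies in $\bigoplus_{j\ge k}U^j$ in the first case and in $\bigoplus_{2\le j\le k}U^j$ in the second. Theorem 1 gives the bounds. Equality holds when $q$ is uniform and $f$ is a small extremal eigenfunction in $U^k$. □

For $k=2$ the first hypothesis is empty. Taking $q$ uniform shows that $\theta_2^+$ is the $\chi^2$ contraction coefficient of the observation scheme at the uniform model. This is also the squared maximal correlation between $\Sigma$ and $(\mathbf A,\Sigma_{|\mathbf A})$. By (1), it can be computed from a matrix of size $\binom n2$ instead of $n!$.

**Weighted random-to-random shuffles.** When a single card is moved at each step, the size drops to $n$.

**Corollary 2.** *Consider the shuffle that removes the card labeled $j$ with probability $w_j$ and reinserts it at a uniform place. Its spectral gap is $\mu_1+\mu_2$, where $\mu_1\le\dots\le\mu_n$ are the eigenvalues of the matrix with diagonal entries $w_i$ and off-diagonal entries $-\sqrt{w_iw_j}/n$.*

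*Proof.* Here $\nu([\![n]\!]\setminus\{j\})=w_j$. For $A=[\![n]\!]\setminus\{j\}$, the space $X_A$ is a hyperplane of $X$. Its unit normal $\xi_j$ is a positive multiple of $\delta_j-\mathbf 1/(n+1)$, so $\langle\xi_i,\xi_j\rangle=-1/n$ for $i\ne j$. On $\bigwedge^2X$,
$$(I-Q_A)(x\wedge y)=(\xi_j\xi_j^\top x)\wedge y+x\wedge(\xi_j\xi_j^\top y).$$
The only admissible type for $k=2$ is $(1,1)$. By Propositions 1 and 3, the eigenvalues of $I-T$ on $U^2$ are thus the sums of two eigenvalues, with distinct indices, of $\sum_jw_j\xi_j\xi_j^\top$ on $X$. Since $\dim X=n$, this operator has the same spectrum as the Gram matrix of the $\sqrt{w_j}\,\xi_j$, which is the matrix in the statement. Theorem 2 concludes. □

**Example 1.** Uniform weights give $\mu_1=1/n^2$ and $\mu_2=(n+1)/n^2$. The gap is $(n+2)/n^2$, in agreement with Corollary 6 of Dieker & Saliola (2018). If one card is never picked and the others are equally likely, then $\mu_1=0$ and the gap falls to $2/(n(n-1))$.

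**Balanced designs.** A design on subsets of a fixed size is *balanced* if all pairs of items are covered with the same probability. Such designs are classical in ranking experiments (Durbin, 1951; Alvo & Cabilio, 1991). They turn out to be exactly those whose shuffle has the largest gap.

**Corollary 3.** *If all the sets of $\mathcal A$ have size $a$, the largest eigenvalue of $T$ on zero-sum functions is at least*
$$\beta=\frac{(n+1)\,a(a-1)}{(a+1)\,n(n-1)},$$
*with equality if and only if the design is balanced.*

*Proof.* By Theorem 1, this eigenvalue is $\theta_2^+$. Let $b_i=\sum_ls_{il}$ be the centered Borda score of item $i$. From (1),
$$Tb_i=\frac{n+1}{a+1}\sum_{l\ne i}\bar\nu(\{i,l\})\,s_{il}.$$
By symmetry, $\langle b_i,s_{il}\rangle=\|b_i\|^2/(n-1)$ for $l\neq i$. The Rayleigh quotients of $b_1,\dots,b_n$ therefore average to $\beta$, and so $\theta_2^+\ge\beta$. Equality forces $Tb_i=\beta b_i$ for all $i$, which means that the design is balanced.

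Conversely, let the design be balanced, so that $Tb_i=\beta b_i$ for all $i$. Under the uniform law, $s_{ij}$ and $s_{il}$ have correlation $1/3$ for distinct $i,j,l$, and disjoint pairs are independent. It follows that $s_{ij}\mapsto(\delta_i-\delta_0)\wedge(\delta_j-\delta_0)$ is a multiple of an isometry from $U^2$ onto $\bigwedge^2X$. By (1), $E_A$ projects $U^2$ orthogonally onto the span of the $s_{ij}$ with $i,j\in A$, so this map carries $E_A$ to $Q_A$.

The image of $b_i$ is $(\delta_i-\delta_0)\wedge(\mathbf 1-(n+1)\delta_0)$. Its inner product with $\omega\in\bigwedge^2X$ is $(n+1)\,\omega_{\{0,i\}}$. On the orthogonal complement of the $b_i$, the coordinates involving $0$ thus vanish, and (7) bounds the Rayleigh quotient by $r_2^+=\frac{a+1}{n+1}\beta\le\beta$. Hence $\theta_2^+=\beta$. □

## 7. Conclusion

We have shown that no observation design reverses the order of the MRA scales, at either end of the spectrum of the information operator. In particular, pairwise comparisons determine the spectral gap of every weighted removal-and-reinsertion shuffle. Two questions remain open. Our Fisher information is taken at the uniform ranking model, and the proof does not address other base points, such as Mallows or Plackett–Luce models. We also do not know whether all these shuffles mix in total variation within $O(\log n/(1-\theta_2^+))$ steps.

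## References

Alon, G., Kozma, G., and Puder, D. On the Aldous–Caputo spectral gap conjecture for hypergraphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 2025.

Alvo, M. and Cabilio, P. On the balanced incomplete block design for rankings. *The Annals of Statistics*, 19(3):1597–1613, 1991.

Bristiel, A. and Caputo, P. Entropy inequalities for random walks and permutations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60(1), 2024.

Caputo, P., Liggett, T. M., and Richthammer, T. Proof of Aldous' spectral gap conjecture. *Journal of the AMS*, 23(3):831–851, 2010.

Caputo, P., Quattropani, M., and Sau, F. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.

Clémençon, S., Jakubowicz, J., and Sibony, E. Multiresolution analysis of incomplete rankings. arXiv:1403.1994, 2014.

Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, 264:773–795, 2006.

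Dieker, A. B. and Saliola, F. V. Spectral analysis of random-to-random Markov chains. *Advances in Mathematics*, 323:427–485, 2018.

Durbin, J. Incomplete blocks in ranking experiments. *British Journal of Psychology (Statistical Section)*, 4:85–90, 1951.

Hajek, B., Oh, S., and Xu, J. Minimax-optimal inference from partial rankings. In *Advances in Neural Information Processing Systems 27*, 2014.

Lafrenière, N. Eigenvalues of symmetrized shuffling operators. arXiv:1811.07196, 2018.

Reiner, V. and Webb, P. The combinatorics of the bar resolution in group cohomology. *Journal of Pure and Applied Algebra*, 190:291–327, 2004.

Reiner, V., Saliola, F., and Welker, V. Spectra of symmetrized shuffling operators. *Memoirs of the AMS*, 228(1072), 2014.

Sibony, E., Clémençon, S., and Jakubowicz, J. MRA-based statistical learning from incomplete rankings. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

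Sibony, E., Clémençon, S., and Jakubowicz, J. A multiresolution analysis framework for the statistical analysis of incomplete rankings. arXiv:1601.00399, 2016.
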